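# Optimality Conditions in Risk-Averse Two-Stage Stochastic Linear Programming: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the two-stage stochastic linear program of Miller and Ruszczyński, with finitely many scenarios, coherent risk measures at both stages, and feasible second-stage duals. We give a short proof of necessary and sufficient optimality conditions, using one separation argument and linear programming duality. The conditions in the 2009 preprint of these authors contain a sign misprint and omit multipliers for the induced constraints of scenarios with zero weight. We prove the corrected conditions without any constraint qualification. We recover the original form, with the sign corrected, under relatively complete recourse or when all weights are positive. Two examples show that both corrections are needed.

## 1 Introduction

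The aim of this note is to simplify the proof of the main theorem of Miller and Ruszczyński [6, Thm. 8], which characterizes the solutions of a risk-averse two-stage problem. Their argument has several layers. A minimax exchange and a case analysis dualize each second-stage problem. The objective is then expressed through the support function of a set of products of dual variables, whose convexity and closedness have to be examined. Subdifferential calculus and a general optimality theorem finish the proof.

We reverse the order and linearize the whole problem first. One separation argument replaces the composite risk measure by a linear function. One substitution shows that the coefficients of this function are first-stage weights and their products with conditional weights. What remains is a linear program, whose dual solution supplies all the multipliers. The argument needs no chain rule, sum rule, or closedness lemma, and it uses no result of [6].

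The statement itself needs repair. Condition (32) of [6] reads

$$
0\in C^{\mathsf T}\mu+\sum_i\mu_iT_i^{\mathsf T}\pi_i+\mathcal N_X(\hat x).
$$

The sign before the sum should be a minus, as it is in Corollary 4 and the algorithms of [6]. Even then the condition is not necessary, because a scenario with weight $\mu_i=0$ can still restrict the feasible set. We therefore prove a corrected equivalence, under the assumptions of [6] with their Assumption 5 removed. All our references to [6] concern the preprint of July 29, 2009; we have not compared it with the journal version.

Section 2 introduces the model, and section 3 contains two short lemmas on linear minorants. In section 4 we prove the optimality conditions and deduce the subdifferential of the objective. Section 5 gives the counterexamples.

The ingredients are classical, and our contribution is their arrangement. Lemma 2 is a finite-dimensional case of the Mazur–Orlicz theorem [5], whose use for deriving multiplier rules is developed by Simons [11]. The substitution in Lemma 3 exploits the fact that a cost minus its conditional risk has zero conditional risk, an idea familiar from dynamic risk measures [2, 3, 8].

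Two other known approaches are close to ours. The first reduces a risk-averse problem to a risk-neutral one through a worst-case measure; see Ruszczyński and Shapiro [9] and Liu and Shapiro [4]. It starts from the dual representation of the risk measure and a saddle point. We need neither a description of the dual set of the composition nor the existence of optimal second-stage decisions. The second uses chain rules for convex compositions, such as those of Burke, Hoheisel, and Nguyen [1, Cors. 14 and 16]. These rules correctly retain the domains of components with zero weight. To obtain the theorem from them, one must still remove a relative interior condition and express the subgradients through second-stage dual solutions. The proof below has no such steps.

## 2 The Model

There are $N$ first-stage scenarios, and scenario $i$ is followed by a finite set $\Omega_i$ of outcomes. The data are a first-stage cost matrix $C$ with $N$ rows and, for each $i$, matrices $T_i$, $W_i$, a vector $h_i$, and a second-stage cost matrix $Q_i$ with $|\Omega_i|$ rows. The first-stage decision lies in a polyhedron

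$$
X=\{x\in\mathbb R^{n}: Bx\ge a\}.
$$

This covers the set $\{x: Ax=b,\ x\ge 0\}$ of [6], as well as a single point and the whole space.

The risk measures $\rho_1:\mathbb R^N\to\mathbb R$ and $\rho_{2i}:\mathbb R^{|\Omega_i|}\to\mathbb R$ are *coherent*: each is convex, nondecreasing, and positively homogeneous, and satisfies $\rho(U+t\mathbf 1)=\rho(U)+t$ for $t\in\mathbb R$. In particular, each vanishes at $0$. For $Z=(Z_1,\dots,Z_N)$ we write $\rho_2(Z)$ for the vector with components $\rho_{2i}(Z_i)$. Put

$$
\mathcal A=\{\mu:\langle\mu,\cdot\rangle\le\rho_1\},\qquad
\mathcal A_i=\{\nu:\langle\nu,\cdot\rangle\le\rho_{2i}\}.
$$

These are the sets in the dual representations of [6], although we use only the inequalities defining them. Testing with negative unit vectors and with $\pm\mathbf 1$ shows that each $\mu\in\mathcal A$ is a probability vector. By positive homogeneity,

$$
\partial\rho_1(U)=\{\mu\in\mathcal A:\langle\mu,U\rangle=\rho_1(U)\}.
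$$

The second-stage values are

$$
V_i(x)=\inf\{\rho_{2i}(Q_iy): W_iy=h_i-T_ix,\ y\ge0\}.
$$

The infimum need not be attained. Let $X_i^{\rm ind}$ be the set of $x$ for which these constraints are consistent, and let $X^{\rm ind}=\bigcap_iX_i^{\rm ind}$. The problem under study is

$$
\min_{x\in X\cap X^{\rm ind}} f(x),\qquad f(x)=\rho_1\big(Cx+V(x)\big). \tag{1}
$$

Outside $X^{\rm ind}$ we set $f=+\infty$.

For a weight $t\ge0$, define the dual feasible set

$$
\Lambda_i(t)=\{\lambda: W_i^{\mathsf T}\lambda\le t\,Q_i^{\mathsf T}\nu\ \text{ for some }\nu\in\mathcal A_i\},
\qquad \Pi_i=\Lambda_i(1).
$$

The following condition, which is Assumption 2 of [6], is in force throughout.

**Assumption 1.** *The sets $\Pi_1,\dots,\Pi_N$ are nonempty.*

If $\lambda\in\Lambda_i(t)$ and $y\ge0$, then $\langle\lambda,W_iy\rangle\le t\langle\nu,Q_iy\rangle\le t\rho_{2i}(Q_iy)$. With $t=1$, this shows that $V_i$ is finite on $X_i^{\rm ind}$. For every $t\ge0$ it then gives weak duality:

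$$
\langle\lambda,h_i-T_ix\rangle\le tV_i(x),\qquad \lambda\in\Lambda_i(t),\ x\in X_i^{\rm ind}. \tag{2}
$$

Let $\mathcal D_i(x,t)$ be the set of $\lambda\in\Lambda_i(t)$ for which (2) is an equality. The set $\mathcal D_i(x)=\mathcal D_i(x,1)$ is the dual solution set of [6], and $\mathcal D_i(x,t)=t\,\mathcal D_i(x)$ for $t>0$. The elements of $\mathcal D_i(x,0)$ define feasibility cuts that are active at $x$.

Any $\mu\in\mathcal A$ and $\lambda_i\in\Lambda_i(\mu_i)$ determine an affine function

$$
L(x)=\langle\mu,Cx\rangle+\sum_{i=1}^N\langle\lambda_i,h_i-T_ix\rangle. \tag{3}
$$

By (2) and the definition of $\mathcal A$,

$$
L(x)\le\langle\mu,Cx+V(x)\rangle\le f(x),\qquad x\in X^{\rm ind}. \tag{4}
$$

## 3 Linear Minorants

Apart from the continuity of finite convex functions, the main proof relies on two textbook facts.

* **Separation** [7, Thm. 3.4]. If $E$ and $G$ are disjoint nonempty convex sets in $\mathbb R^m$ and $E$ is open, then some linear function is strictly larger at every point of $E$ than at every point of $G$.
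* **Linear programming duality** [10, sec. 7.4]. If a linear minimization problem is feasible and bounded below, then its dual has a solution, and the optimal values agree.

**Lemma 2** (Mazur–Orlicz). *Let $F:\mathbb R^m\to\mathbb R$ be convex and positively homogeneous. Suppose that $F\ge v$ on a nonempty convex set $P$, where $v\in\mathbb R$. Then some linear function is at most $F$ everywhere and at least $v$ on $P$.*

*Proof.* The open convex set $\{(s,t):t>F(s)\}$ does not meet $P\times\{v\}$. Hence there are $k$ and $\tau$ such that

$$
\tau t-\langle k,s\rangle>\tau v-\langle k,s'\rangle\qquad\text{whenever } t>F(s),\ s'\in P.
$$

The choice $s=s'$ gives $\tau>0$, so we may take $\tau=1$. Thus $F(s)-\langle k,s\rangle\ge v-\langle k,s'\rangle$. Setting $s=0$ gives $\langle k,s'\rangle\ge v$. The left side is positively homogeneous in $s$ and bounded below, so it is nonnegative. □

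We shall apply the lemma to the composite risk measure

$$
F(U,Z)=\rho_1\big(U+\rho_2(Z)\big).
$$

It is finite and positively homogeneous. It is convex because $\rho_1$ is convex and nondecreasing and each $\rho_{2i}$ is convex.

**Lemma 3.** *If $\langle\mu,U\rangle+\sum_i\langle w_i,Z_i\rangle\le F(U,Z)$ for all $U$ and $Z$, then $\mu\in\mathcal A$ and $w_i=\mu_i\nu_i$ with $\nu_i\in\mathcal A_i$, $i=1,\dots,N$.*

*Proof.* Setting $Z=0$ gives $\mu\in\mathcal A$. Now let $Z$ vanish outside block $i$ and set $U=-\rho_2(Z)$. Then $F(U,Z)=0$, so

$$
\langle w_i,Z_i\rangle\le\mu_i\rho_{2i}(Z_i)\qquad\text{for all }Z_i.
$$

If $\mu_i>0$, take $\nu_i=w_i/\mu_i$. If $\mu_i=0$, then $w_i=0$ and any $\nu_i\in\mathcal A_i$ will do; one exists by Assumption 1. □

## 4 Optimality Conditions

For a convex set $S$ containing $\hat x$, the normal cone is $\mathcal N_S(\hat x)=\{g:\langle g,x-\hat x\rangle\le0\text{ for all }x\in S\}$.

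**Theorem 4.** *Suppose Assumption 1 holds. Let $\hat x\in X\cap X^{\rm ind}$ and $\hat U=C\hat x+V(\hat x)$. The following statements are equivalent.*

*(a) The point $\hat x$ solves problem (1).*

*(b) There are $\mu\in\partial\rho_1(\hat U)$ and $\lambda_i\in\mathcal D_i(\hat x,\mu_i)$, $i=1,\dots,N$, with*

$$
0\in C^{\mathsf T}\mu-\sum_{i=1}^NT_i^{\mathsf T}\lambda_i+\mathcal N_X(\hat x). \tag{5}
$$

*(c) There are $\mu\in\partial\rho_1(\hat U)$ and $\pi_i\in\mathcal D_i(\hat x)$, $i=1,\dots,N$, with*

$$
0\in C^{\mathsf T}\mu-\sum_{i=1}^N\mu_iT_i^{\mathsf T}\pi_i+\mathcal N_X(\hat x)+\sum_{i:\,\mu_i=0}\mathcal N_{X_i^{\rm ind}}(\hat x). \tag{6}
$$

*Proof.* (a) ⇒ (b). Consider the constraints

$$
Bx\ge a,\qquad T_ix+W_iy_i=h_i,\quad y_i\ge0,\quad i=1,\dots,N. \tag{7}
$$

As $(x,y)$ ranges over their solutions, the points $(Cx,Q_1y_1,\dots,Q_Ny_N)$ form a nonempty convex set. At each of them $F\ge f(x)\ge f(\hat x)$, because $\rho_1$ is nondecreasing. Lemmas 2 and 3 therefore give $\mu\in\mathcal A$ and $\nu_i\in\mathcal A_i$ such that

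$$
\langle\mu,Cx\rangle+\sum_i\mu_i\langle\nu_i,Q_iy_i\rangle\ge f(\hat x)\qquad\text{for all solutions of (7)}.
$$

Minimizing the left side subject to (7) is a linear program. A solution $(\theta,\lambda)$ of its dual satisfies $\theta\ge0$ and

$$
W_i^{\mathsf T}\lambda_i\le\mu_iQ_i^{\mathsf T}\nu_i,\qquad
B^{\mathsf T}\theta+\sum_iT_i^{\mathsf T}\lambda_i=C^{\mathsf T}\mu,\qquad
\langle\theta,a\rangle+\sum_i\langle\lambda_i,h_i\rangle\ge f(\hat x).
$$

Thus $\lambda_i\in\Lambda_i(\mu_i)$, and the function (3) satisfies

$$
L(x)=\langle\theta,Bx\rangle+\sum_i\langle\lambda_i,h_i\rangle\ge f(\hat x)\qquad\text{for all }x\in X.
$$

Together with (4), this gives

$$
f(\hat x)\le L(\hat x)\le\langle\mu,\hat U\rangle\le f(\hat x),
$$

so all three inequalities are equalities. The first shows that $\hat x$ minimizes $L$ over $X$, which is (5). The second is a sum of $N$ inequalities (2), each of which must then be tight, so $\lambda_i\in\mathcal D_i(\hat x,\mu_i)$. The third means that $\mu\in\partial\rho_1(\hat U)$.

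(b) ⇒ (c). If $\mu_i>0$, take $\pi_i=\lambda_i/\mu_i$. If $\mu_i=0$, then by (2) the function $x\mapsto\langle\lambda_i,h_i-T_ix\rangle$ is nonpositive on $X_i^{\rm ind}$, and it vanishes at $\hat x$. Hence $-T_i^{\mathsf T}\lambda_i\in\mathcal N_{X_i^{\rm ind}}(\hat x)$, and any $\pi_i\in\mathcal D_i(\hat x)$ will do. To see that one exists, apply (a) ⇒ (b) to scenario $i$ alone, with $X=\{\hat x\}$, $C=0$, and $\rho_1$ the identity. The only possible weight in that problem is $1$.

(c) ⇒ (a). Form $L$ with $\lambda_i=\mu_i\pi_i$, so that $L(\hat x)=f(\hat x)$. Every cone in (6) lies in the convex cone $\mathcal N_{X\cap X^{\rm ind}}(\hat x)$. Therefore $\hat x$ minimizes $L$ over $X\cap X^{\rm ind}$. On this set, (4) gives $f(x)\ge L(x)\ge L(\hat x)=f(\hat x)$. □

The last sum in (6) is the term missing from [6]. It can often be dropped.

**Corollary 5.** *In the setting of Theorem 4, the point $\hat x$ is optimal if there are $\mu\in\partial\rho_1(\hat U)$ and $\pi_i\in\mathcal D_i(\hat x)$ with*

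$$
0\in C^{\mathsf T}\mu-\sum_{i=1}^N\mu_iT_i^{\mathsf T}\pi_i+\mathcal N_X(\hat x). \tag{8}
$$

*The converse holds provided that each scenario $i$ has at least one of the following properties:*

*(i) $\mu_i>0$ for all $\mu\in\partial\rho_1(\hat U)$;*

*(ii) $X_i^{\rm ind}$ contains all points of $X$ sufficiently close to $\hat x$.*

*Proof.* Condition (8) implies (6). Conversely, every index in the last sum of (6) must satisfy (ii). As $X$ is convex, (ii) gives $\mathcal N_{X_i^{\rm ind}}(\hat x)\subset\mathcal N_X(\hat x)$. □

Property (ii) holds for all $i$ under relatively complete recourse, that is, when $X\subset X^{\rm ind}$.

In [6] the subdifferential of $f$ is a step toward the optimality conditions. Here it is a consequence of them. The following is the corrected form of [6, Thm. 7].

**Corollary 6.** *Under Assumption 1, for each $x\in X^{\rm ind}$,*

$$
\partial f(x)=\Big\{C^{\mathsf T}\mu-\sum_{i=1}^NT_i^{\mathsf T}\lambda_i:\ \mu\in\partial\rho_1\big(Cx+V(x)\big),\ \lambda_i\in\mathcal D_i(x,\mu_i)\Big\}.
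$$

*Proof.* We have $g\in\partial f(x)$ exactly when $x$ minimizes $f-\langle g,\cdot\rangle$ over $\mathbb R^n$. This function is the objective of (1) with $C$ replaced by $C-\mathbf 1g^{\mathsf T}$. The replacement shifts the argument of $\rho_1$ by a multiple of $\mathbf 1$, which leaves $\partial\rho_1$ unchanged, and it turns $C^{\mathsf T}\mu$ into $C^{\mathsf T}\mu-g$. Now use the equivalence of (a) and (b) with $X=\mathbb R^n$. □

The second-stage results [6, Thm. 3 and Cor. 4] follow as well. For a single scenario with $C=0$, Corollary 6 reads $\partial V_i(x)=-T_i^{\mathsf T}\mathcal D_i(x)$. The formula

$$
V_i(x)=\sup_{\pi\in\Pi_i}\langle\pi,h_i-T_ix\rangle
$$

holds on $X_i^{\rm ind}$, with the supremum attained, by (2) and the nonemptiness of $\mathcal D_i(x)$ shown above. For $x\notin X_i^{\rm ind}$, Farkas' lemma gives $r$ with $W_i^{\mathsf T}r\le0$ and $\langle r,h_i-T_ix\rangle>0$. Adding large multiples of $r$ to a point of $\Pi_i$ shows that the supremum is then $+\infty$.

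## 5 Counterexamples

In both examples $x$ and the $y_i$ are scalars, $X=\mathbb R_+$, and each $\rho_{2i}$ is the identity. Both satisfy all assumptions of [6], including Assumption 5 there, which requires each scenario to have positive weight under some $\mu\in\mathcal A$.

**The sign.** Let $N=1$ and $C=Q_1=T_1=W_1=h_1=1$. The feasible set is $[0,1]$, where $V_1(x)=1-x$ and $f(x)=1$. Hence $\hat x=1/2$ is optimal. At this point $\mu=1$, $\mathcal D_1(\hat x)=\{1\}$, and $\mathcal N_X(\hat x)=\{0\}$. The printed condition requires $0=1+1$, whereas (8) reads $0=1-1$.

**The induced constraints.** Let $N=2$, $\rho_1(U)=\max(U_1,U_2)$, and

$$
C=\begin{pmatrix}-1\\-2\end{pmatrix},\qquad T_1=0,\quad T_2=1,\qquad W_i=h_i=1,\quad Q_i=0,\quad i=1,2.
$$

Then $\mathcal A$ is the unit simplex and $\Pi_1=\Pi_2=(-\infty,0]$. The second scenario imposes $x\le1$, and $f(x)=-x$ on $[0,1]$, so $\hat x=1$ is optimal. Here $\hat U=(-1,-2)$, $\partial\rho_1(\hat U)=\{(1,0)\}$, and $\mathcal N_X(\hat x)=\{0\}$.

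Both products $\mu_iT_i\pi_i$ vanish. With either sign before the sum, the condition of [6] therefore becomes $0=-1$. In contrast, (5) holds with $\lambda_1=0$ and $\lambda_2=-1\in\mathcal D_2(\hat x,0)$. Similarly, [6, Thm. 7] gives $\partial f(1)=\{-1\}$, while Corollary 6 gives the correct set $[-1,\infty)$.

The step of [6] that fails is Lemma 6 there, which asserts that the set

$$
\{(\mu_1,\mu_2,\mu_1\pi_1,\mu_2\pi_2):\mu\in\mathcal A,\ \pi_i\in\Pi_i\}
$$

is closed. In our example it contains $(1-\varepsilon,\varepsilon,0,-1)$ for every $\varepsilon\in(0,1]$, but not the limit $(1,0,0,-1)$. This limit is exactly the multiplier $(\mu,\lambda)$ that certifies optimality in (5).

## References

[1] Burke, J. V., T. Hoheisel, and Q. V. Nguyen, A study of convex convex-composite functions via infimal convolution with applications, arXiv:1907.08318, 2019.

[2] Cheridito, P., F. Delbaen, and M. Kupper, Dynamic monetary risk measures for bounded discrete-time processes, *Electronic Journal of Probability*, 11, 57–106, 2006.

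[3] Föllmer, H., and I. Penner, Convex risk measures and the dynamics of their penalty functions, *Statistics and Decisions*, 24, 61–96, 2006.

[4] Liu, R. P., and A. Shapiro, Risk neutral reformulation approach to risk averse stochastic programming, arXiv:1901.01302, 2019.

[5] Mazur, S., and W. Orlicz, Sur les espaces métriques linéaires (II), *Studia Mathematica*, 13, 137–179, 1953.

[6] Miller, N., and A. Ruszczyński, Risk-averse two-stage stochastic linear programming: modeling and decomposition, preprint, Optimization Online, July 29, 2009. Journal version: *Operations Research*, 59, 125–132, 2011.

[7] Rudin, W., *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

[8] Ruszczyński, A., and A. Shapiro, Conditional risk mappings, *Mathematics of Operations Research*, 31, 544–561, 2006.

[9] Ruszczyński, A., and A. Shapiro, Optimization of convex risk functions, *Mathematics of Operations Research*, 31, 433–452, 2006.

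[10] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[11] Simons, S., The Hahn–Banach–Lagrange theorem, *Optimization*, 56, 149–169, 2007.
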